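# Pricing Many Low-regret Sellers

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidari et al. (2016) showed that an ad exchange facing one publisher with regret $\tilde O(t^\gamma)$ can learn what to pay with regret $\tilde O(T^{(1+\gamma)/2})$, knowing nothing else about the publisher's algorithm. We determine what happens when one price must serve a whole market of such publishers. The minimax regret against the best fixed price is $\Theta(T/\log T)$: the optimal price can be learned, but at no polynomial rate. This holds even for independent bandit learners with two actions and $\tilde O(\sqrt t)$ swap regret. We also find the exact regret exponent for every number $m$ of publishers. For $\gamma=1/2$ it is $3/4$ when $m=1$ and $(m+1)/(m+2)$ when $m\ge2$. The case $m=1$ shows that the exponent of Heidari et al. is optimal, a question they left open.

## 1. Introduction

A publisher who sends an impression to an ad exchange learns what the exchange pays only afterwards. Choosing among exchanges is therefore a bandit problem, and the supply that reaches an exchange is the output of its publishers' learning algorithms. Heidari et al. (2016) asked whether the exchange can learn to price when it knows only that such an algorithm has low regret. For one publisher with one outside option, they showed that it can, at a polynomial rate.

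An exchange, however, deals with many publishers, whose outside options differ. If it offers them common terms, it faces the basic tradeoff of pricing: paying more attracts more supply and leaves a smaller margin. With one publisher there is only a threshold to locate. With many there is an unknown supply curve to optimize over. When the other side best responds, this problem has polynomial regret (Kleinberg & Leighton, 2003), and one might expect the same when the other side learns.

We show that this is false. Against a market of low-regret sellers, the best possible regret over $T$ rounds is
$$\Theta(T/\log T),$$
so an average loss of $\epsilon$ requires a horizon exponential in $1/\epsilon$. We also trace the whole passage from one seller to many. If each of $m$ sellers has regret $\tilde O(t^\gamma)$, the minimax regret is
$$\tilde\Theta\big(T^{1-\theta}\big),\qquad \theta=\frac1{\kappa+\max\{\kappa,m\}},\qquad \kappa=\frac1{1-\gamma},$$
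where the hidden logarithmic factors do not depend on $m$. For standard bandit rates ($\gamma=1/2$), markets of one, two, three and four sellers have regret exponents $3/4$, $3/4$, $4/5$ and $5/6$.

The cause is that experiments on one seller weaken our knowledge of all the others. While the price stays near one seller's threshold, every other seller has an easy decision. By making these decisions correctly as the price moves, a seller accumulates *negative* regret. She can later spend this credit on behaving as if her threshold were slightly different. Each new measurement must then outlast all the earlier ones together.

The difficulty disappears if the exchange may offer each seller her own price. Against learners, perfect price discrimination is thus exponentially faster to learn than the best uniform price, although it is the more demanding benchmark (Section 6).

### 1.1. Related Work

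Our model is that of Heidari et al. (2016) with several sellers. Scheid et al. (2024) obtain their rate for one agent with many actions, assuming a regret bound on every batch of rounds. Lin & Chen (2025) show that a per-round loss of the square root of the agent's average regret can be unavoidable in principal-agent problems, even with known utilities. Zhang et al. (2025) learn the utilities of several no-regret agents in polynomial time, using individual payments and private signals. They identify negative regret as the obstacle that signals remove, and our Algorithm 2 builds on their gradient-descent estimator. Our lower bound shows that with a single common price this obstacle cannot be overcome.

The closest negative results concern Stackelberg strategies in unknown games. Brown et al. (2023) simulate $Q$ best-response queries against any no-regret learner in $\mathrm{poly}(1/\epsilon)^Q$ rounds. They also construct games that take time exponential in the number of actions against a mean-based learner, but polynomial time against every no-swap-regret learner. Ananthakrishnan et al. (2025) show that finding a local Stackelberg strategy against fictitious play can take time exponential in the inverse accuracy.

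Those lower bounds rest on the difficulty of moving a historical average, which is no obstacle in our problem. Against fictitious play, offering $1$ for $1/\epsilon$ rounds and then $0$ sweeps out the supply curve within $1/\epsilon^2$ rounds. Our bound has a different source, and it holds for learners with low swap regret. It also bounds cumulative profit, so it must exclude gains from exploiting the learners.

Such gains are studied by Braverman et al. (2018) and, without a known prior, by Deng et al. (2019). Even independent no-swap-regret learners can be jointly manipulable (Collina et al., 2026). Much of Section 5 is devoted to building sellers who cannot be exploited, although they neither communicate nor share randomness.

## 2. Model

There are $m$ sellers and one buyer, whose value per unit is $1$. Seller $j$ holds a share $w_j\ge0$ of the inventory, with $\sum_jw_j=1$. In each round $t\le T$ the buyer chooses one price $p_t\in[0,1]$. Simultaneously, each seller either accepts ($X_{j,t}=1$) and is paid $p_t$ per unit, or declines ($X_{j,t}=0$) and is paid an outside price $o_{j,t}\in[0,1]$. Her outside price is drawn afresh each round from a distribution with mean $\mu_j$. She sees only the price she receives.

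The buyer earns $(1-p_t)X_t$, where $X_t=\sum_jw_jX_{j,t}$ is the *volume*. It knows $T$ and the shares, and sees every seller's decision after each round. It does not know the means $\mu_j$.

The regret of seller $j$ is
$$R_j(t)=\max\Big\{\sum_{s\le t}p_s,\ \sum_{s\le t}o_{j,s}\Big\}-\sum_{s\le t}\big(X_{j,s}p_s+(1-X_{j,s})o_{j,s}\big).$$
Fix $\gamma\in[1/2,1)$ and put $\ell=\log T$ and $L=\ell^{12}$. A seller has *low regret* if, against every buyer, with probability at least $1-T^{-2}$,
$$R_j(t)\le Lt^\gamma\quad\text{for all }t\le T.\tag{1}$$
Up to the power of the logarithm, this is the property used by Heidari et al. (2016). Any larger fixed power gives the same results. Standard algorithms qualify. For example, the anytime version of EXP3-IX with two arms has regret $O(\sqrt t\log(2/\beta))$ at any given time $t$ with probability $1-\beta$, against adaptive rewards in $[0,1]$ (Neu, 2015).

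The supply curve and the optimal profit per round are
$$F(p)=\sum_{j:\mu_j\le p}w_j,\qquad \mathrm{OPT}=\max_{p\in[0,1]}(1-p)F(p).$$
The buyer's regret is $T\cdot\mathrm{OPT}-E\sum_t(1-p_t)X_t$. Let $\mathcal R_m(T)$ be its minimax value, over randomized pricing algorithms and markets of $m$ low-regret sellers. We define $\kappa$ and $\theta$ as in Section 1, and assume throughout that $T$ is sufficiently large in terms of $\gamma$.

We will work with the two quantities
$$A_j(t)=\sum_{s\le t}(1-X_{j,s})(p_s-\mu_j),\qquad B_j(t)=\sum_{s\le t}X_{j,s}(\mu_j-p_s).$$
They are the regrets against always accepting and always declining, with outside prices replaced by their mean. By (1) and Azuma's inequality, with probability at least $1-2T^{-2}$,
$$A_j(t),\,B_j(t)\le 2Lt^\gamma\quad\text{for all }t\le T.\tag{2}$$

## 3. Algorithms

The first algorithm works for any number of sellers. It uses only the volume, and does not need $m$, $\gamma$ or the shares. Like Heidari et al. (2016) and Brown et al. (2023), we use blocks of geometrically increasing length. Measuring supply accurately in every block would call for a growth factor polynomial in $1/\epsilon$. We can afford only a constant factor. The algorithm therefore walks along the supply curve, advancing either its price $p$ or its supply estimate $q$ by one step per block. This makes it linger where the curve is steep.

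**Algorithm 1** Staircase Pricing

```
1: ε ← 1/⌊(log₂ T)/12⌋,  n ← ⌈T^(1/3)⌉,  p ← 0,  q ← 0
2: while p ≤ 1 do
3:     Record (p, q). Post p for n rounds; let x be the average volume.
4:     if x ≥ q + ε then q ← q + ε else p ← p + ε
5:     n ← 4n
6: end while
7: (p̂, q̂) ← a recorded pair maximizing (1 − p)q
8: Post min{1, p̂ + 2ε} until round T.
```

The second algorithm is for few sellers. It spends one phase on each threshold, in increasing order. The order matters, because a seller earns credit for declining only when the price is below her threshold. A price floor keeps the last and longest phase from creating much of this credit.

**Algorithm 2** Ascending Search

```
 1: M ← ⌊T^θ/(6L)⌋,  ε ← 16m²/M,  n ← ⌈(6LM)^κ⌉,  S ← {1,…,m},  floor ← 0
 2: while S is not empty do
 3:     p ← floor
 4:     for n rounds do
 5:         Post p;  h ← (number of sellers in S who accept) − 1/2
 6:         p ← projection of p − h/(m√n) onto [floor, 1]
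 7:     end for
 8:     j ← a seller in S who accepted most often in this phase
 9:     μ̂_j ← average price in this phase
10:     S ← S \ {j},  floor ← max{0, μ̂_j − ε},  n ← Mn
11: end while
12: p̂ ← a value p among the μ̂_j maximizing (1 − p)·Σ{w_j : μ̂_j ≤ p}
13: Post min{1, p̂ + 3ε} until round T.
```

## 4. Analysis

**Theorem 1** *Against any number of low-regret sellers, Algorithm 1 has regret $O(T/\log T)$.*

**Proof** By Markov's inequality, with probability at least $1-2/T$ the sellers who violate (2) have total share at most $1/T$. The complementary event costs $O(1)$, so assume this one. Write $A_S=\sum_{j\in S}w_jA_j$, and define $B_S$ likewise. Then $A_S(t),B_S(t)\le3Lt^\gamma$ for every set $S$ and every $t$.

Let block $k$ have recorded pair $(p_k,q_k)$, length $n_k$ and average volume $x_k$. There are at most $2/\epsilon+1$ blocks, of total length at most $3T^{2/3}$. Block $k$ ends by round $4n_k/3$, and $n_k\ge T^{1/3}$. So at its end
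$$A_S,\,B_S\le\epsilon^3n_k.\tag{3}$$

We first show that the algorithm does not overestimate supply. Let $S=\{j:\mu_j>p_k+\epsilon^2\}$. All prices through block $k$ are at most $p_k$, so every unit sold by $S$ up to then adds at least $\epsilon^2$ to $B_S$. By (3), $x_k\le F(p_k+\epsilon^2)+\epsilon$. Since $q_k$ is zero or at most an earlier average volume,
$$F(p_k+\epsilon^2)\ge q_k-\epsilon\quad\text{for all }k.\tag{4}$$

Next we show that some recorded pair is nearly optimal. Let $p^*$ be an optimal price. We may assume $p^*\le1-2\epsilon$, since otherwise $\mathrm{OPT}\le 2\epsilon$. Let $k$ be the last block whose price lies in $[p^*+\epsilon,p^*+2\epsilon)$, so that $x_k<q_k+\epsilon$. Put $S=\{j:\mu_j\le p^*\}$ and $G=F(p^*)-q_k$, and suppose $G>0$.

Block $k$ adds at least $n_k\epsilon(G-\epsilon)$ to $A_S$. For an earlier block $k-d$ we have $p^*-p_{k-d}\le d\epsilon$ and $q_{k-d}\ge q_k-d\epsilon$. By (4), the sellers of $S$ with $\mu_j>p_{k-d}+\epsilon^2$ have total share at most $G+(d+1)\epsilon$. So each round of that block lowers $A_S$ by at most $\epsilon^2+d\epsilon(G+(d+1)\epsilon)$. Now (3) gives
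$$\epsilon(G-\epsilon)\le\epsilon^3+\sum_{d\ge1}4^{-d}\big(d\epsilon G+(d^2+d+1)\epsilon^2\big)=\epsilon^3+\tfrac49\epsilon G+\tfrac{41}{27}\epsilon^2 .$$
Hence $G\le7\epsilon$, and $(1-\hat p)\hat q\ge(1-p_k)q_k\ge\mathrm{OPT}-9\epsilon$.

Finally, if $\hat p+2\epsilon>1$ then $\mathrm{OPT}\le11\epsilon$ and we are done. Otherwise let $S=\{j:\mu_j\le\hat p+\epsilon^2\}$, which has share at least $\hat q-\epsilon$ by (4). When the loop ends, $A_S\ge-3T^{2/3}$. Each unit that $S$ withholds afterwards adds at least $\epsilon$ to $A_S$. So $S$ withholds at most $(3T^{2/3}+3LT^\gamma)/\epsilon=o(\epsilon T)$ units, and the regret is at most $12\epsilon T+o(\epsilon T)$. ■

**Theorem 2** *For every $m$, $\mathcal R_m(T)=O(m^2L\,T^{1-\theta})$.*

**Proof** The bound is trivial unless $M\ge100m^2$, in which case we run Algorithm 2. At a cost of $O(1)$, assume that every seller satisfies (2). Let $n_i$ be the length of phase $i$. Since $\theta(\kappa+m)\le1$, we have $n_m\le2(6LM)^\kappa M^{m-1}\le2T/M$. All phases together last at most $2n_m$ rounds.

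Consider a phase of length $n$. At most $2n/M$ rounds precede it, and $2L(2n)^\gamma\le n/M$. So the increments $A'_j,B'_j$ of $A_j,B_j$ over the phase are at most $3n/M$. Also $\sqrt n\le n/M$, because $\kappa\ge2$.

Let $\nu=\min_{j\in S}\mu_j$, and assume inductively that the floor is at most $\nu$. Let $\bar p$ be the average price in the phase, and $N_j$ the number of acceptances by $j$. Projected gradient descent on an interval of length at most $1$, with $|h_t|\le m$ and step $1/(m\sqrt n)$, satisfies
$$\sum_th_t(p_t-a)\le m\sqrt n\tag{5}$$
for every $a$ in the interval (Zinkevich, 2003).

The left side equals $\sum_{j\in S}\big(-B'_j+N_j(\mu_j-a)\big)-\frac n2(\bar p-a)$. Since $-B'_j=n(\bar p-\mu_j)-A'_j$, we have $-B'_j\ge n(\bar p-\mu_j)^+-3n/M$. Therefore
$$\frac n2|\bar p-\nu|+\sum_{j\in S}N_j(\mu_j-\nu)+(a-\nu)\Big(\frac n2-\sum_{j\in S}N_j\Big)\le\frac{4mn}M=\frac{\epsilon n}{4m}.$$

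Taking $a=\nu$ gives $|\bar p-\nu|\le\epsilon$. If $\sum_{j\in S}N_j\ge n/4$, the removed seller has $N_j\ge n/(4m)$, and the same choice gives $\mu_j\le\nu+\epsilon$. Otherwise $a=1$ gives $1-\nu\le\epsilon$, and again $\mu_j\le\nu+\epsilon$. Thus $|\hat\mu_j-\mu_j|\le2\epsilon$. The new floor is at most $\nu$, and $\nu$ never decreases, so the induction continues.

We now bound the credit created by the last phase. For the one remaining seller, the left side of (5) at $a=\mu_j$ is $-(A'_j+B'_j)/2$, so $A'_j\ge-\epsilon n_m$. Every other seller has $\mu_j\le\text{floor}+3\epsilon$, so $A'_j\ge-3\epsilon n_m$. Including the earlier phases, $A_j\ge-4\epsilon n_m$ for all $j$ when the loop ends.

The maximum in line 12 is at least $\mathrm{OPT}-2\epsilon$. If $\hat p+3\epsilon>1$, then $\mathrm{OPT}\le5\epsilon$. Otherwise each seller with $\hat\mu_j\le\hat p$ is offered at least $\mu_j+\epsilon$, and declines at most $4n_m+2LT^\gamma/\epsilon$ more times. The regret is at most $5\epsilon T+6n_m+2LT^\gamma/\epsilon+O(1)$. This is $O(m^2LT^{1-\theta})$, since $\gamma+\theta\le1-\theta$. ■

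## 5. Lower Bound

The following is our main result.

**Theorem 3** *If $m\ge3\log T$, then $\mathcal R_m(T)=\Omega(T/\log T)$. If $m\le3\log T$, then $\mathcal R_m(T)=\Omega(T^{1-\theta}/m^3)$. Both bounds hold with deterministic outside prices, and with sellers who use independent randomness and satisfy (1) against arbitrary adaptive prices on both of their options.*

Together with Theorems 1 and 2, this gives both rates stated in Section 1. (For $m\ge3\log T$, note that $T^{1-\theta}=\Theta(T)$.)

As in Kleinberg & Leighton (2003), we hide a small improvement in a curve of equal profits. The highest threshold is slightly the best price, unless one of the lower sellers is secretly cheap. Ordinary sellers spend their credit imitating cheap ones, and cheap sellers spend theirs imitating ordinary ones. This makes searching slow. Searching also earns credit for the highest seller, who then uses it to refuse the price that would otherwise be optimal.

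### 5.1. The markets

Let $m\le3\ell$ and $g=1/(50m)$. For a parameter $0<\delta\le g/12$ to be chosen later, put
$$\Delta=6\delta,\qquad\sigma=8\delta^2T/g .$$
Let $c_j=\frac14+\frac j{4m}$ for $j<m$, and $c_m=\frac34$. Consecutive values are more than $12g$ apart. Put $W_0=0$, $W_j=\frac1{4(1-c_j)}$ and $w_j=W_j-W_{j-1}$. Then $W_m=1$, and $\frac13<W_j<\frac12$ for $1\le j<m$.

There are $m$ markets, numbered $0,\dots,m-1$, all with constant outside prices. In each, the *top* seller has $\mu_m=c_m-\delta$. In market $0$, every $j<m$ is *ordinary*, with $\mu_j=c_j$. Market $i\ge1$ differs only in that seller $i$ is *cheap*, with $\mu_i=c_i-\Delta$. Thus
$$\mathrm{OPT}\ge\tfrac14+\delta\ \text{ in market }0,\qquad \mathrm{OPT}\ge\tfrac14+W_i\Delta\ \text{ in market }i\ge1.\tag{6}$$

### 5.2. The sellers

Let $n_0$ be the least power of two that is at least $4\ell^{22}$. Sellers decline in rounds $t<n_0$. Later rounds are divided into epochs $[n,2n)$ for $n=n_0,2n_0,\dots$, with parameters
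$$\eta=n^{-1/2},\qquad\rho=\ell^{11}\eta\le\tfrac12,\qquad\lambda=\eta/\ell^2 .$$
Seller $j$ starts each epoch with a price estimate $\hat z=0$ and a probability $y=\frac12$. In every round she has a threshold $\tau$, specified below, and does the following with fresh private randomness.

1. She forms the forecast $f=\hat z+\xi$, where $\xi$ has density $\frac12\ell^3e^{-\ell^3|\xi|}$. For her, the round is *up* if $f>c_j+4g$, *down* if $f<c_j-4g$, and *close* otherwise.
2. Her intended decision is $Y=1$ in an up round and $Y=0$ in a down round. In a close round, $Y=0$ with probability $y$, and otherwise $Y=1$.
3. With probability $\rho$ she accepts regardless of $Y$ (an *inside probe*). With probability $\rho$ she declines regardless of $Y$ (an *outside probe*). Otherwise she plays $Y$.
4. She sets $\hat z\leftarrow(1-\eta)\hat z+\eta p_t\mathbf 1[\text{inside probe}]/\rho$. In a close round she also sets
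$$y\leftarrow\min\big\{1-2\lambda,\ y\big(1-\lambda(YG+8\lambda)\big)\big\},\tag{7}$$
where $G=0$ on an outside probe and $G=p_t-\tau$ otherwise.

These updates use $p_t$ only when she accepts. If she ever receives an outside price other than $\mu_j$, she switches permanently to a fresh copy of EXP3-IX. This never happens in our markets.

To define $\tau$ in round $t$, let $N^{\rm up}$ and $N^{\rm down}$ count her earlier up and down rounds. Let $N^{\rm lo}$ and $N^{\rm hi}$ count her earlier close rounds with $\tau<c_j$ and with $\tau=c_j$. Consider the condition
$$\Delta N^{\rm lo}<gN^{\rm up}+t^\gamma\quad\text{and}\quad N^{\rm lo}<\sigma.\tag{8}$$

- An ordinary seller uses $\tau=c_j-\Delta$ if (8) holds, and $\tau=c_j$ otherwise.
- A cheap seller uses $\tau=c_j-\Delta$ if (8) holds or $\Delta N^{\rm hi}\ge gN^{\rm down}$, and $\tau=c_j$ otherwise.
- The top seller is *armed* once $gN^{\rm down}+t^\gamma\ge8\delta^2T$. She uses $\tau=c_m$ if she is armed and fewer than $8\delta T$ of her earlier close rounds had $\tau=c_m$ and $Y=0$. Otherwise she uses $\tau=c_m-\delta$.

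Several ingredients are borrowed. Moving averages as weakly calibrated forecasts appear in Mannor et al. (2007); see Kakade & Foster (2008) for weak calibration. Laplace noise provides multiplicative stability, as in Dwork et al. (2006). Rule (7) is a reinforcement rule in the style of Cross (1973), with a bias like that of EXP3.P (Auer et al., 2002). Brown et al. (2023) also pair scripted play with a no-regret fallback.

### 5.3. What the sellers guarantee

Let $U_j$ and $D_j$ be the sets of up and down rounds of seller $j$. Let $P_j$ and $Q_j$ be her close rounds with $Y=1$ and with $Y=0$. For a set $K$ of rounds, write $K(t)=K\cap[1,t]$. Let $z_t$ be the true moving average of prices: it is $0$ at the start of each epoch, and $z_{t+1}=z_t+\eta(p_t-z_t)$.

**Lemma 4** *There is an absolute constant $C$ such that, with $r(t)=C\ell^{11}\sqrt t$, the following hold for all $j$ and $t$ with probability at least $1-T^{-3}$, against any adaptive prices $p_t$.*

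*(a) Seller $j$ makes at most $r(t)$ probes through round $t$, and $|f_{j,t}-z_t|\le g$ if $t\ge n_0$.*

*(b) $\sum_{s\in P_j(t)}(\tau_{j,s}-p_s)\le r(t)$ and $\sum_{s\in Q_j(t)}(p_s-\tau_{j,s})\le r(t)$.*

*(c) If $K$ is one of $U_j$, $D_j$, $Q_j$ or $U_j\cap D_{j+1}$, then $\big|\sum_{s\in K(t)}(p_s-z_s)\big|\le g|K(t)|+r(t)$.*

**Proof** It suffices to prove the claims on every prefix of an epoch $[n,2n)$, with error $O(\ell^{11}\sqrt n)$, since these errors sum geometrically. We use Freedman's (1975) inequality in the following form. For martingale differences $|d_s|\le1$ and fixed $\alpha\in(0,1]$, with probability at least $1-2T^{-6}$ every partial sum satisfies
$$\Big|\sum d_s\Big|\le\alpha\sum E[d_s^2\mid\text{past}]+6\ell/\alpha.\tag{9}$$
We exclude $O(mT)$ events in all, each of probability $O(T^{-6})$.

(a) By (9) there are at most $4\rho n+6\ell$ probes in the epoch. Let $I_s$ indicate an inside probe. Then
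$$\hat z_t-z_t=\ell^{-11}\sum_{n\le s<t}(1-\eta)^{t-1-s}p_s(I_s-\rho).$$
For fixed $t$, the conditional variances in the sum total at most $\rho/\eta=\ell^{11}$. Taking $\alpha=\ell^{-5}$ gives
$$|\hat z_t-z_t|\le7\ell^{-5}.\tag{10}$$
Also $|\xi|\le6\ell^{-2}$ except with probability $T^{-6}$. Since $g\ge1/(150\ell)$, claim (a) follows.

(b) Sums in this part run over close rounds. Put $x=1-y\ge2\lambda$. Condition on the past and on the round's price, forecast and probe coin. Then $G$ is fixed, and $Y=1$ with probability $x$. The updated value $x'$ satisfies $x'\ge x(1+u)$, where $u=\lambda y(YG+8\lambda)/x\ge-\frac12$. We have
$$Eu=\lambda yG+\frac{8\lambda^2y}x,\qquad Eu^2\le\frac{\lambda^2y(2x+128\lambda^2)}{x^2}\le\frac{4\lambda^2y}x .$$
Since $1/(1+u)\le1-u+2u^2$, it follows that $E[1/x']\le e^{-\lambda yG}/x$. So $x^{-1}\exp(\lambda\sum yG)$ is a nonnegative supermartingale starting at $2$. By the maximal inequality, $\sum yG\le7\ell/\lambda$ on every prefix, except with probability $T^{-6}$. By (9), $\sum(1-Y-y)G=O(\sqrt{n\ell})$. Hence $\sum(1-Y)G=O(\ell^3\sqrt n)$.

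For the other sum, if the cap in (7) is inactive, then $\log y'-\log y\ge-\lambda YG-10\lambda^2$. If it is active, then $\log y'-\log y\ge0\ge-\lambda YG-\lambda$. An active cap requires $Y=1$ and $x<3\lambda$, so by (9) it occurs at most $6\lambda n+6\ell$ times. In total $\log y$ rises by at most $\log2$. Therefore
$$-\sum YG\le1/\lambda+16\lambda n+6\ell=O(\ell^2\sqrt n).$$
Replacing $G$ by $p-\tau$ changes either sum by at most the number of probes, which proves (b).

(c) Let $\pi_s$ be the probability that $s\in K$, given the past and $p_s$, and let $\Pi=\sum\pi_s$ over the prefix. We can write
$$\pi_s=h_s\,\phi(\hat z_{j,s})\,\psi(\hat z_{j+1,s}).$$
Here $h_s=y_{j,s}$ if $K=Q_j$, and $h_s=1$ otherwise. Each of $\phi,\psi$ has the form $z\mapsto\Pr[z+\xi\in J]$ for an interval $J$, and $\psi\equiv1$ unless $K=U_j\cap D_{j+1}$.

The logarithms of $\phi$ and $\psi$ are $\ell^3$-Lipschitz. So $\chi=\phi\psi$ is $2\ell^3$-Lipschitz, and (10) gives
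$$|\pi_s-h_s\chi(z_s)|=O(\ell^{-2})\,\pi_s.\tag{11}$$
Let $\Phi(z)=\int_0^z\chi$, which lies in $[0,1]$ for $z\in[0,1]$. By Taylor's theorem,
$$\chi(z_s)(p_s-z_s)=\frac{\Phi(z_{s+1})-\Phi(z_s)}\eta+O(\eta\ell^3).$$
Summation by parts then yields
$$\Big|\sum h_s\chi(z_s)(p_s-z_s)\Big|\le\frac{1+\sum|h_{s+1}-h_s|}\eta+O(\ell^3\sqrt n).\tag{12}$$

The variation of $h$ is zero unless $K=Q_j$. In that case $|h_{s+1}-h_s|\le2\lambda y_s\mathbf 1[s\text{ close}]$, and $y_s\mathbf 1[s\text{ close}]$ has conditional mean $\pi_s$. By (9) the variation is at most $2\lambda(2\Pi+6\ell)$. Since $\lambda/\eta=\ell^{-2}$, (11) and (12) give
$$\Big|\sum\pi_s(p_s-z_s)\Big|=O(\ell^{-2}\Pi+\ell^3\sqrt n).$$
By (9) with $\alpha=\ell^{-2}$, the same bound holds with $\mathbf 1[s\in K]$ in place of $\pi_s$ on the left. By (9) with $\alpha=\frac12$, $\Pi$ is at most $24\ell$ plus twice the number of rounds of $K$ in the prefix. As $\ell^{-2}=o(g)$, claim (c) follows. ■

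We call the event of Lemma 4 the *good event*.

**Lemma 5** *Each seller satisfies (1), even if both $p_t$ and her outside prices are chosen adaptively. With the same probability, her regret is at most $t^\gamma+O(\ell^{11}\sqrt t)$ for all $t$.*

**Proof** First suppose that her outside price is always $\mu_j$, so that $R_j=\max\{A_j,B_j\}$. On the good event, $z_s\ge c_j+3g$ in up rounds and $z_s\le c_j-3g$ in down rounds. Also $c_j-g\le\mu_j\le c_j$. Probes and the rounds before $n_0$ contribute $O(r(t))$, since $\min\{t,n_0\}\le\sqrt{n_0t}$. So (b) and (c) give
$$A_j(t)\le-g|D_j(t)|+\sum_{s\in Q_j(t)}(\tau_{j,s}-\mu_j)+O(r(t)),$$
$$B_j(t)\le-g|U_j(t)|+\sum_{s\in P_j(t)}(\mu_j-\tau_{j,s})+O(r(t)).$$

For an ordinary seller the first sum is nonpositive. The second is at most $g|U_j(t)|+t^\gamma+\Delta$, by (8) at her last close round with the lower threshold.

For a cheap seller the second sum is nonpositive. The first is at most $g|D_j(t)|+\Delta$, by her rule at her last close round with the higher threshold.

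For the top seller the second sum is nonpositive. The first is zero until she is armed, and afterwards is at most $\delta(8\delta T+1)\le g|D_m(t)|+t^\gamma+\delta$.

Now allow arbitrary outside prices. A round whose outside price differs from $\mu_j$ triggers the switch with conditional probability at least $\rho$, and with certainty before $n_0$. Except with probability $T^{-6}$, an epoch therefore contains at most $6\ell/\rho+1=O(\sqrt n)$ such rounds up to the switch. They change her regret by $O(\sqrt t)$. The argument above concerns only her own play and applies up to the switch. After it, EXP3-IX adds $O(\ell\sqrt t)$ for all $t$, except with probability $T^{-3}$. ■

### 5.4. What the buyer can earn and learn

On the good event, any two forecasts in the same round differ by at most $2g$. The spacing of the $c_j$ then gives the following *ordering property*. If a round is up or close for $j$, it is up for all $i<j$. If it is down or close for $j$, it is down for all $i>j$. In particular, it is close for at most one seller.

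**Lemma 6** *On the good event, the buyer's total profit is at most*
$$\frac T4+\sum_{j=1}^mW_j\sum_{t\in P_j}(c_j-\tau_{j,t})-\frac{|Q_m|}{16}+O(\ell^{12}\sqrt T).$$

**Proof** Probes change the profit by at most $m\,r(T)$, so we may use intended decisions. By the ordering property, the rounds with positive intended volume are partitioned among the $O(m)$ sets below. Each estimate holds up to an additive $r(T)$.

On $P_j$ the volume is $W_j$. By (b), the profit is at most
$$W_j\sum_{t\in P_j}(1-\tau_{j,t})=\frac{|P_j|}4+W_j\sum_{t\in P_j}(c_j-\tau_{j,t}).$$

On $U_j\cap D_{j+1}$ for $j<m$, and on $U_m$ for $j=m$, the volume is $W_j$ and $z_t\ge c_j+3g$. By (c), the profit averages at most $W_j(1-c_j)=\frac14$ per round.

On $Q_j$ the volume is $W_{j-1}$ and $z_t\ge c_j-5g$. By (c), the profit averages at most $W_{j-1}(1-c_j+6g)\le\frac14$. For $j=m$ this average is at most $\frac18+3g\le\frac14-\frac1{16}$. ■

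In market $0$, call seller $j<m$ *exposed* in round $t$ if the round is close for her and the ordinary and cheap rules, applied to her counters, give different thresholds.

**Lemma 7** *On the good event in market $0$, if $k\ge1$ distinct sellers are exposed while the top seller is unarmed, then*
$$\Delta^{-\kappa}(g/\Delta)^{k-1}<\sigma .$$

**Proof** Let $N_j=N_j^{\rm lo}+N_j^{\rm hi}$ count the earlier close rounds of $j$. An unarmed top seller has had fewer than $\sigma$ down rounds. By the ordering property, $N_j<\sigma$ for all $j<m$ at any such time.

When $j$ is exposed, (8) fails and $\Delta N_j^{\rm hi}\ge gN_j^{\rm down}$. Since $N_j<\sigma$, it is the first inequality of (8) that fails. Adding the two inequalities gives
$$\Delta N_j\ge g\big(N_j^{\rm up}+N_j^{\rm down}\big)+t^\gamma .$$
As $t\ge N_j$, this implies $N_j\ge\Delta^{-\kappa}$. Every close round of another seller $i$ is up or down for $j$, so it also implies $N_j\ge(g/\Delta)N_i$. Counters never decrease. Hence the $k$th seller to be exposed has $\Delta^{-\kappa}(g/\Delta)^{k-1}\le N_j<\sigma$. ■

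Fix a pricing algorithm. Run it in all $m$ markets with the same random inputs for the buyer and for each seller, and let $T_0=\lceil T/2\rceil$. We define events in terms of the run in market $0$. Let $E_0$ be the event that the top seller is armed in round $T_0$. For $1\le i<m$, let $E_i$ be the event that she is not, and that seller $i$ is not exposed before round $T_0$.

**Lemma 8** *For each $0\le i<m$, the buyer's regret in market $i$ is at least*
$$\tfrac12\delta T\Pr[E_i]-3m\delta(\sigma+1)-O(\ell^{12}\sqrt T).$$

**Proof** The complement of the good event in market $i$ contributes $O(1)$, so we work on that event and apply Lemma 6. Each ordinary seller contributes at most $W_j\Delta(\sigma+1)\le3\delta(\sigma+1)$ to the bound there.

In market $0$, the remaining term is
$$H=\sum_{t\in P_m}(c_m-\tau_{m,t})-|Q_m|/16\le\delta T.$$
On $E_0$, either the top seller uses $\tau=c_m$ from round $T_0$ to the end, or $|Q_m|\ge8\delta T$. In both cases $H\le\delta T/2$. Comparing with (6) proves the claim for $i=0$.

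In market $i\ge1$, the sets $P_i$ and $P_m$ are disjoint. So sellers $i$ and $m$ together contribute at most $W_i\Delta|P_i|+\delta(T-|P_i|)$. Since $W_i\Delta\ge2\delta$, (6) shows that the realized regret is at least
$$\delta(T-|P_i|)-3(m-2)\delta(\sigma+1)-O(\ell^{12}\sqrt T).$$
Prices, decisions and counters in markets $0$ and $i$ coincide until seller $i$ is exposed. On $E_i$, the top seller is therefore unarmed in round $T_0$ of market $i$ as well. Seller $i$ has then had fewer than $\sigma$ close rounds, so $|P_i|\le T/2+\sigma+1$. Off $E_i$ we use $|P_i|\le T$. ■

**Proof of Theorem 3** By Lemma 5, all our markets consist of low-regret sellers. We apply Lemma 8 with three choices of $\delta$.

*Many sellers.* Let $m=2\lceil\log_2T\rceil+1\le3\ell$ and $\Delta=g/2$. Then $\delta=1/(600m)$ and $3m\sigma=T/300$. In Lemma 7, $k$ exposures imply $2^k<T$, so $k\le(m-1)/2$. On the good event, either $E_0$ occurs or at least half of the other $E_i$ do. Thus
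$$\Pr[E_0]+\frac2{m-1}\sum_{i\ge1}\Pr[E_i]\ge1-T^{-3},$$
and some $E_i$ with $0\le i<m$ has probability at least $\frac14$. In that market the regret is at least $(\frac18-\frac1{300}-o(1))\delta T=\Omega(T/\log T)$. For larger $m$, add sellers of share zero who run EXP3-IX and whom the buyer could simulate itself.

*The case $m\le\kappa$.* Let $\delta=\frac14T^{-1/(2\kappa)}$. Then $8\delta^2T=T^\gamma/2\le T_0^\gamma$, so $E_0$ is certain. Also $m\sigma=o(T)$. The regret in market $0$ is $\Omega(\delta T)=\Omega(T^{1-\theta})$.

*The case $\kappa<m\le3\ell$.* Let $\Delta=g^2T^{-1/(\kappa+m)}$, so that $\sigma\le\Delta^2T/g\le g^3T$. If $k=m-1$ in Lemma 7, then
$$g^{m-1}<\Delta^{\kappa+m}T=g^{2(\kappa+m)},$$
which is false. So on the good event at least one of $E_0,\dots,E_{m-1}$ occurs, and one of them has probability at least $1/(2m)$. In the corresponding market the regret is at least
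$$\frac{\delta T}{4m}-3m\delta(g^3T+1)-O(\ell^{12}\sqrt T)=\Omega\big(T^{1-\theta}/m^3\big).$$
The error term is negligible because $\theta\le\frac14$. ■

## 6. Extensions

The following variations show which features of the model are responsible for the slow rate.

**Swap regret** With two actions, swap regret is at most twice the positive part of external regret. Theorem 3 therefore holds when every seller has swap regret $\tilde O(t^\gamma)$.

**Many small sellers** The lower bound does not need any seller to hold a large share. Split each seller into independent copies that divide her share equally, with at most $T$ sellers in all. The union bound in Lemma 4 still covers all sellers and pairs. Profit is linear in the decisions, so it is the average, over choices of one copy from each group, of the quantity bounded in Lemma 6. Call a group exposed if some copy is, and call the top group armed if all its copies are. Lemma 7 applies to one unarmed top copy and one exposed copy from each exposed group. Lemma 8 then follows by averaging.

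**Individual prices** If the buyer may offer each seller a separate price, it can run Algorithm 2 with $m=1$ for each of them. Its regret is then $\tilde O(T^{(1+\gamma)/2})$ for any number of sellers. This holds against the benchmark $T\sum_jw_j(1-\mu_j)$, which is at least $T\cdot\mathrm{OPT}$.

**Known supply curve** A buyer who knows an optimal price $p^*$ can post $\min\{1,p^*+\epsilon\}$ throughout. By (2), its regret is $O(\epsilon T+LT^\gamma/\epsilon)$, which is $\tilde O(T^{(1+\gamma)/2})$ for the best $\epsilon$. The rate $T/\log T$ is thus the cost of not knowing the curve.

**Sellers who cannot save credit** Suppose the increments of $A_j$ and $B_j$ over every interval are at most $R=\tilde O(T^\gamma)$. Following the reduction of Brown et al. (2023), post each multiple $p$ of $\epsilon$ for $\lceil R/\epsilon^2\rceil$ rounds. The average volume lies between $F(p-\epsilon)-\epsilon$ and $F(p+\epsilon)+\epsilon$. Committing to the empirically best price plus $2\epsilon$, capped at $1$, gives regret $O(\epsilon T+R/\epsilon^3)$. This is $\tilde O(T^{(3+\gamma)/4})$ for the best $\epsilon$. So low interval regret restores a polynomial rate, while low swap regret does not.

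**Selling to learners** Replacing $p$ by $1-p$ turns the buyer into a monopolist with zero cost, and seller $j$ into a repeat customer with value $1-\mu_j$. Posting prices against an unknown demand curve therefore has minimax regret $\Theta(T/\log T)$ when the customers are arbitrary low-regret learners.

## 7. Future Directions

A regret bound alone lets a buyer learn the best common price for a market, but only at a logarithmic rate. The sellers in our lower bound are valid bandit algorithms, though they were designed for the purpose. The theorem does not say that a population running one particular textbook algorithm is equally hard. It would be useful to characterize the classes of learners that permit polynomial regret. Our hard markets also have many nearly optimal prices, and we do not know the optimal rate when profit is concave in the price. Finally, between one common price and fully individual prices lies the case of a few price tiers, which we leave open.
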